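# A Patch of the Decision Boundary Reveals the Training Data, Even When the Kernel Is Secret

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel model leaks its training data to an attacker who knows the kernel and sees real-valued outputs. We ask what happens if the owner keeps the kernel secret and returns only labels. For $N$ independent training points in dimension $d$, with $9\le N\le d-2$, we give an attack that reads the data off the curvature of the decision boundary using $O(d^5\log(1/\varepsilon))$ labels as the error $\varepsilon$ tends to zero. Without knowing the kernel, it recovers the points for Laplace and rational quadratic kernels, and their directions for cubic and neural tangent kernels. For the Laplace kernel we also treat training sets of any size and geometry: with $N,d\ge3$, the labels of a nonconstant classifier determine its data unless the decision regions are the chambers of a finite reflection group. For kernel regression without mirror symmetry, each label asymptotically leaks one full bit of the training set.

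## 1 Introduction

Barzilai et al. (2025) showed that hiding the parameters of a kernel model does not hide its training set. Given a bound $n$ on the number of training points, more than $n(d+2)$ random evaluations determine them all. Their theorem gives the attacker the kernel and the exact value of the predictor, and the owner of a classifier can withhold both without changing a single prediction. This suggests the following question: *does the shape of the decision boundary reveal the training data to someone who does not know which kernel drew it?*

The existing argument does not apply, because it rests on the linear independence of kernel translates, whereas labels specify the predictor only up to multiplication by an unknown positive function. For the RBF kernel this freedom is enough to move every training point (Section 6). We show that for the other standard kernels the answer is yes. Our contributions are as follows.

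1. We give a label-only attack that consists of bisection and linear algebra, and whose queries can be confined to any small ball containing both labels. For independent training points, it succeeds for every analytic radial or dot-product kernel outside an explicit finite-dimensional family (Theorem 2).
2. For the Laplace kernel we remove the independence assumption. Any curved piece of the boundary determines the training set and the bandwidth matrix, and we classify the classifiers whose labels do not determine their data (Theorem 3).
3. We count queries for the Laplace kernel. Exact recovery takes $N(d+1)$ boundary points, which is optimal to within one point. For kernel regression, accuracy $\varepsilon$ takes $Nd\log_2(1/\varepsilon)+O(1)$ labels, which is optimal up to the additive term (Theorem 4).

## 2 Related Works

**Data Reconstruction.** The closest work is Barzilai et al. (2025). Earlier, Tramèr et al. (2016) extracted training images from the probabilities returned by kernel logistic regression. The attack of Haim et al. (2022) and the recent analyses of Refael et al. (2025), Shen et al. (2026) and Tansley et al. (2026) assume access to the weights.

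**Label-Only Attacks.** Locating a boundary by line search goes back to Lowd and Meek (2005). Tramèr et al. (2016) imitate kernel SVMs by retraining on labels, and Kahla et al. (2022) synthesize class representatives from labels. Neither proves that training points are recovered. Carlini et al. (2025) extract ReLU networks from labels by using piecewise linearity.

**Identification of Sums.** Buhmann and Pinkus (1997, 1999) identify sums of translates and of ridge functions, including cases with unknown profiles, when the sum itself is given. Fornasier et al. (2021) find ridge directions from the span of the Hessians. Our attack reaches that span without access to any Hessian of the predictor. It also borrows the detection of rotational symmetry from surface normals (Pottmann and Randrup, 1998) and Jennrich's diagonalization method (Leurgans et al., 1993). Recovery from zero crossings is classical for trigonometric polynomials (Curtis, 1985). Our Laplace result uses the theorem of Ax (1971), a standard tool for common zeros of exponential sums (Zilber, 2002).

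## 3 Preliminaries on Kernel Classifiers

We consider predictors
$$f(z)=b+\sum_{i=1}^N\phi_i(t_i(z)),\qquad z\in\mathcal X,\tag{1}$$
with distinct training points $x_i\in\mathcal X$, in two settings:

- **Radial:** $\mathcal X=\mathbb R^d$ and $t_i(z)=\|z-x_i\|^2$.
- **Zonal:** $\mathcal X=\mathbb S^{d-1}$ and $t_i(z)=\langle z,x_i\rangle$.

A kernel with profile $\kappa$ gives $\phi_i=\alpha_i\kappa$, but we allow unrelated profiles. Each is continuous, and real analytic on $(0,\infty)$ or $(-1,1)$ respectively. Points with $\alpha_i=0$ are omitted, so for an SVM the $x_i$ are the support vectors. We call the points *independent* if they are affinely independent (radial) or linearly independent (zonal).

The attacker may query $\operatorname{sign}f$ on an open ball $U$ in which $f$ takes both signs. Ties are broken arbitrarily. On the sphere, balls and segments refer to a fixed analytic chart.

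A *patch* is a nonempty connected analytic hypersurface of $\mathcal X$ contained in $Z=\{f=0\}$. Since $f$ is analytic off a finite set, $Z$ is a countable union of patches and of manifolds of codimension at least two. The latter cannot separate $U$, so $U$ contains a patch.

Let $\mathcal D$ be a distribution on $U$ whose density is bounded away from zero. A *random pair* consists of independent draws from $\mathcal D$ conditioned on the two labels. Bisection between them converges to a *random boundary point* $p\in Z$. Almost every line misses a given set of surface measure zero, so $p$ almost surely avoids any such set.

## 4 Label-Based Reconstruction Attack

Suppose the points are independent. Let $E$ be their affine hull (radial) or linear span (zonal). Put the origin in $E$ and write $z=z_E+z_\perp$. Define
$$\begin{aligned}\pi(z)&=(z_E,\|z\|^2),& a_i&=(-2x_i,1)&&\text{(radial)},\\ \pi(z)&=z_E,& a_i&=x_i&&\text{(zonal)}.\end{aligned}\tag{2}$$
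In both cases the $a_i$ form a basis of $\mathbb R^N$ and $t_i=\langle a_i,\pi\rangle+\text{const}$. Hence $f=F\circ\pi$, where $F$ is a sum of ridge functions with directions $a_i$. Off $E$, the map $\pi$ is a submersion whose fibers are spheres in the variable $z_\perp$. For $p\notin E$, let $\sigma_p$ be the local section of $\pi$ through $p$ that keeps the direction of $z_\perp$ fixed.

The Hessians of $F$ lie in $\operatorname{span}\{a_ia_i^\top\}$, and this space would reveal the data. However, the boundary shows each Hessian only on a tangent hyperplane, which changes from point to point. To combine these partial views, define for a symmetric form $H$ and a covector $\nu$
$$R[H,\nu](v_1,v_2,v_3,v_4)=H\big(\nu(v_2)v_1-\nu(v_1)v_2,\ \nu(v_4)v_3-\nu(v_3)v_4\big).\tag{3}$$
This is the Kulkarni–Nomizu product of $H$ and $\nu\otimes\nu$. It is a tensor on all of $\mathbb R^N$, yet it uses $H$ only on $\ker\nu$.

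> **Algorithm 1: Reconstruction from boundary curvature**
>
> **Input:** label oracle, $m=d^3$ independent random pairs, step size $h$.
>
> 1. Bisect pair $j$ to approach a boundary point $p_j$. By further bisections and finite differences of step $h$, estimate the first two derivatives at $p_j$ of a local defining function $g_j$ of the boundary.
> 2. Find all fields $X(z)=\Omega z+w$, with $\Omega$ skew and $w=0$ in the zonal case, that satisfy $Xg_j(p_j)=0$ for every $j$. Let $E$ be their common zero set in $\mathbb R^d$, and form $\pi$.
> 3. Let $\nu_j,H_j$ be the gradient and Hessian of $g_j\circ\sigma_{p_j}$ at $\pi(p_j)$. Compute $\mathcal V=\operatorname{span}_jR[H_j,\nu_j]$.
> 4. Compute $\mathcal W=\{H:R[H,\nu]\in\mathcal V\text{ for all }\nu\}$.
> 5. For random $H,H'\in\mathcal W$, compute the eigenvectors of $HH'^{-1}$. Scale each to the form $(-2\hat x_i,1)$ (radial) or to a unit vector $\hat x_i$ (zonal), and return the $\hat x_i$.
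>
> Singular values below $\sqrt h$ are treated as zero.

Step 4 is a finite linear system, because (3) is linear in $H$ and in $\nu\otimes\nu$.

### 4.1 Use Cases

**Kernel Regression and SVMs.** Binary classifiers have the form (1). For a multiclass model, take a ball in which only classes $c$ and $c'$ are predicted, and put $f=f_c-f_{c'}$. The relevant points are those with $\alpha_{i,c}\ne\alpha_{i,c'}$.

**Thresholded Scores.** An anomaly detector that compares a kernel density estimate with a threshold has the form (1), with the threshold absorbed into $b$. So does each cut point of a score that has been rounded or passed through a secret increasing function.

**Dot-Product Kernels and the NTK.** On $\mathbb R^d$, restrict the queries to a sphere about the origin on which both labels occur. The norms of the training points are absorbed into the $\phi_i$, and each point is recovered up to a scalar factor.

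## 5 Theoretical Guarantees

**Definition 1.** A profile $\phi$ is *nondegenerate* if $1,\ \phi,\ \phi',\ \phi'',\ (\phi')^2$ are linearly independent.

Degenerate profiles solve one of a four-parameter family of differential equations of order at most two, so they form a finite-dimensional family. Section 6 checks the condition for common kernels.

**Theorem 2.** *Let $f$ be as in (1), with independent training points, nondegenerate profiles and $9\le N\le d-2$. Algorithm 1 uses $O(d^5\log(1/h))$ labels and polynomially many matrix operations of size polynomial in $d$. Almost surely there are $C,h_0>0$, depending on $f$ and on the random choices, such that for $h<h_0$ it returns $N$ points satisfying*
$$\max_i\|\hat x_i-x_i\|\le Ch,$$
*up to order and, in the zonal case, signs.*

The algorithm is told whether the setting is radial or zonal. It is not told $N$, the profiles, the bias or the training rule.

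The proof is in Appendix A.2. Its main point is that, in the coordinates $s_i=\phi_i(t_i)$, the boundary is a hyperplane and each entry of $R$ involves at most three coordinates. Differentiating along the hyperplane separates these entries. It follows that $\mathcal V$ is the same space for every nondegenerate kernel, and this space determines the $a_i$.

We next allow arbitrary training sets, including $N\gg d$. A *Laplace model* is
$$f(z)=b+\sum_{i=1}^N\alpha_ie^{-\|z-x_i\|_M},\qquad \|v\|_M^2=v^\top Mv,\quad M\succ0,$$
with distinct $x_i$ and nonzero $\alpha_i$. Reflections are orthogonal with respect to $M$. A patch is *curved* if it lies in no hyperplane.

**Theorem 3.** *Let $f$ be a Laplace model with $N\ge3$.*

*(a) Let $d\ge2$. Any nonzero Laplace model, of any size and with any metric, that vanishes on a curved patch of $f$ has the same training points and metric as $f$, and is a constant multiple of $f$.*

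*(b) Let $d\ge3$. If a patch lies in a hyperplane, then $b=0$ and the training points form mirror pairs across it, with opposite coefficients. In particular, $f$ is odd under the reflection.*

*(c) Let $d\ge3$ and let $f$ take both signs. Exactly one of the following holds.*

- *Every Laplace model with the same labels almost everywhere is a positive multiple of $f$, with the same training points.*
- *Up to a null set, the labels are constant on the chambers of a finite reflection group and alternate across its mirrors. In this case, every point off the mirrors is a training point of some Laplace model with the same labels almost everywhere.*

The proof is in Appendix A.3. By (b), all patches are curved if $b\neq0$, if $N$ is odd, or if the pairwise distances are distinct.

**Theorem 4.** *Let $f$ be a Laplace model with $N,d\ge3$ and $b=0$ that is not odd under any reflection. Consider candidate models with the same $M$ and no bias.*

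*(a) If $n\ge N$ and $m\ge n(d+1)$, then almost surely every candidate with at most $n$ terms that vanishes at $m$ independent random boundary points is a multiple of $f$. If $m\le N(d+1)-2$, then almost surely some $N$-term candidate with different training points vanishes at all of them.*

*Suppose further that $f$ comes from kernel regression, so that $\alpha=(K+N\lambda I)^{-1}y$ with kernel matrix $K$, $y\in\{\pm1\}^N$ and $\lambda\ge0$. The attacker knows $N$, $\lambda$ and a compact family $\mathcal K$ of labeled datasets, each with distinct points, that contains the true one.*

*(b) An adaptive attack recovers every training point to within $\varepsilon\le1$ from $Nd\log_2(1/\varepsilon)+O(1)$ labels. If the training points are drawn from a bounded joint density, any attack that succeeds with probability $1/2$ needs $Nd\log_2(1/\varepsilon)-O(1)$ labels.*

*(c) Given the labels of $m$ independent draws from $\mathcal D$, every consistent dataset in $\mathcal K$ is within $\varepsilon\le1$ of the truth with probability at least $1-Ce^{-cm\varepsilon}$.*

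Here datasets are compared up to order. The constants depend on the instance but not on $\varepsilon$ or $m$. The proof is in Appendix A.4.

## 6 Analysis

**Which Kernels Are Covered.** Suppose $\phi$ is a convergent power series in $\sqrt\tau$ with nonzero linear term, where $\tau$ is the distance from $t$ to an endpoint of its domain. Subtract the constant term from $\phi$. The five functions in Definition 1 then have the distinct orders $0,\frac12,-\frac12,-\frac32,-1$ in $\tau$, so they are independent. This covers the Laplace profile $e^{-\gamma\sqrt t}$.

It also covers the ReLU NTK of every depth $L\ge1$. With $\theta_0=\arccos t$ and $\Theta_0=t$, that kernel is given by
$$\cos\theta_l=\frac{(\pi-\theta_{l-1})\cos\theta_{l-1}+\sin\theta_{l-1}}{\pi},\qquad \Theta_l=\Theta_{l-1}\Big(1-\frac{\theta_{l-1}}\pi\Big)+\cos\theta_l .$$
By induction, $\theta_l=\theta_0+\cdots$ and $\Theta_L=L+1-\frac{L(L+1)}{2\pi}\theta_0+\cdots$ are convergent series in $\theta_0$. In turn, $\theta_0=\sqrt{2(1-t)}+\cdots$ is a convergent series in $\sqrt{1-t}$.

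For $\phi=(c+\gamma t)^p$, the exponents $0,p,p-1,p-2,2p-2$ are distinct unless $p\in\{0,1,2\}$. This covers polynomial kernels of degree at least three and all rational quadratic kernels.

**The RBF Kernel.** The Gaussian profile is degenerate, and no algorithm can achieve the conclusion of Theorem 2 for it. For every $v\in\mathbb R^d$,
$$\sum_i\alpha_ie^{2\gamma\langle v,x_i\rangle}e^{-\gamma\|z-x_i-v\|^2}=e^{2\gamma\langle v,z\rangle-\gamma\|v\|^2}\sum_i\alpha_ie^{-\gamma\|z-x_i\|^2}.$$
Without a bias, the training set can therefore be translated and reweighted without changing any label. The Laplace and RBF kernels are equally identifiable from values, but not from labels.

**The Cost of Seeing Only Labels.** The count $n(d+1)$ in Theorem 4(a) is below the count of Barzilai et al. (2025), although each boundary point costs a bisection. Part (b) accounts for that cost: learning $B$ bits of each of the $Nd$ training coordinates takes $NdB+O(1)$ one-bit answers.

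## 7 Discussion and Limitations

Withholding scores and keeping the kernel secret do not, by themselves, protect the training data. Our results are theoretical and assume exact labels. We do not bound the conditioning constants in Theorem 2. They enter the query count only through their logarithms, but finite arithmetic in a deployed model limits the usable step size. The attacks in Theorem 4 are not claimed to be computationally efficient. It remains open whether an arbitrary secret kernel can be handled when $N$ is much larger than $d$.

## A Proofs

### A.1 Sampling the Boundary

**Lemma 5.** *Let $v\mapsto g_v$ be a linear map from a $k$-dimensional space to functions on $\mathcal X$ that are analytic off a finite set. Suppose no $g_v$ with $v\ne0$ vanishes on a patch. Then almost surely no such $g_v$ vanishes at all of $k$ independent random boundary points.*

*Proof.* By analyticity, each such $g_v$ vanishes only on a subset of $Z$ of surface measure zero. Consider the space of $v$ for which $g_v$ vanishes at the points drawn so far. As long as it is nonzero, the next point almost surely lowers its dimension. ∎

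### A.2 Proof of Theorem 2

Call $p\in Z$ *good* if $p\notin E$ and $\phi_i'(t_i(p))\ne0$ for all $i$. The remaining zeros have surface measure zero. Indeed, $E\cap\mathcal X$ has codimension at least two. Each $\phi_i'$ has countably many zeros $c$, and $F$ is nonconstant on each hyperplane $t_i=c$, so $\{F=0,\ t_i=c\}$ also has codimension at least two. Hence every patch contains good points, and the $p_j$ are almost surely good.

Near the image of a good point, the functions $s_i=\phi_i(t_i)$ are coordinates on $\mathbb R^N$. In these coordinates $\pi$ maps the boundary onto an open piece of the hyperplane $\Sigma=\{\sum_is_i=-b\}$. Write $\partial_i=\partial/\partial s_i$.

**Lemma 6.** *Let $1\le k\le3$. For $I\subset[N]$ with $|I|\le k$, let $g_I$ be an analytic function of $(s_i)_{i\in I}$. If $\sum_Ig_I=0$ on an open piece of $\Sigma$, then $\big(\prod_{i\in I}\partial_i^2\big)g_I=0$ whenever $|I|=k$.*

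*Proof.* Fix $I$. Since $N\ge9$, we can extend the elements $i\in I$ to disjoint triples $\{i,i',i''\}$. The operator
$$\prod_{i\in I}(\partial_i-\partial_{i'})(\partial_i-\partial_{i''})$$
differentiates along $\Sigma$, so it annihilates the sum there. It also annihilates $g_J$ unless $J$ contains, from each triple, either $i$ or both $i'$ and $i''$. As $|J|\le k$, this forces $J=I$. The claimed identity therefore holds on the piece of $\Sigma$, where $(s_i)_{i\in I}$ ranges over an open set. ∎

We use the lemma together with the following observation. Functions of $t_i$ that are linearly independent modulo $\operatorname{span}\{1,\phi_i\}$ have linearly independent second derivatives in $s_i$. Products of such derivatives in separate variables are again independent. By Definition 1, this applies to $\phi_i',\phi_i'',(\phi_i')^2$. It also applies to the pair $\phi_i',t_i$, since differentiating a relation among $1,\phi_i,\phi_i',t_i$ gives one among $1,\phi_i',\phi_i''$.

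We first analyze the algorithm with exact derivatives and exact ranks.

**Step 2 finds $E$.** Let $X$ be a field as in Step 2 and put $v_i=X(x_i)$. By skew symmetry, $Xt_i$ equals $2\langle v_i,z-x_i\rangle$ in the radial case and $-\langle v_i,z-x_i\rangle$ in the zonal case. Thus $Xf=0$ on a patch exactly when
$$\sum_i\phi_i'(t_i)\langle v_i,z-x_i\rangle=0\tag{4}$$
there. We claim that this forces every $v_i$ to vanish.

Along a fiber of $\pi$, the left side of (4) is an affine function of $z_\perp$. It vanishes on an open piece of a sphere in $E^\perp$, and $\dim E^\perp\ge2$, so its linear part $\sum_i\phi_i'(t_i)(v_i)_\perp$ is zero. Lemma 6 with $k=1$ gives $(v_i)_\perp=0$.

We may therefore write $v_i=\sum_jc_{ij}x_j$, with $\sum_jc_{ij}=0$ in the radial case. Up to an additive constant, $\langle v_i,z-x_i\rangle$ equals $-\frac12\sum_jc_{ij}t_j$ (radial) or $\sum_jc_{ij}t_j$ (zonal). The two-variable terms of (4) are thus a fixed nonzero multiple of
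$$c_{ij}\phi_i'(t_i)\,t_j+c_{ji}\,t_i\,\phi_j'(t_j).$$
Lemma 6 with $k=2$ gives $c_{ij}=0$ for $i\ne j$. Finally, $c_{ii}=0$ follows from the row sum in the radial case and from $\langle v_i,x_i\rangle=0$ in the zonal case. This proves the claim.

Conversely, a field that vanishes at all $x_i$ satisfies $Xf\equiv0$. Apply Lemma 5 to the space of fields modulo these, which has dimension at most $d^3$. Almost surely, Step 2 finds exactly the fields vanishing on $E$. These are the infinitesimal rotations of $E^\perp$, and their common zero set is $E$.

**Step 3 finds a space that does not depend on the kernel.** Near $p_j$ we have $g_j\circ\sigma_{p_j}=uF$ with $u\ne0$. At a zero of $F$, the gradient of $uF$ is $u\nabla F$, and its Hessian agrees with $u\nabla^2F$ on the tangent hyperplane. Hence
$$R[H_j,\nu_j]=u^3R[\nabla^2F,\nabla F].$$

Write tensors in the basis dual to $(a_i)$. By (3),
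$$R_{ijkl}=H_{ik}\nu_j\nu_l-H_{il}\nu_j\nu_k-H_{jk}\nu_i\nu_l+H_{jl}\nu_i\nu_k.\tag{5}$$
Let $\mathcal V_0$ be the space of tensors that are skew in $(i,j)$ and in $(k,l)$, symmetric under exchange of the two pairs, and zero whenever $i,j,k,l$ are distinct. Its coordinates are the $R_{ijik}$ with $j<k$ and $i\notin\{j,k\}$, and the $R_{ijij}$ with $i<j$. Its dimension is $N(N-1)^2/2\le d^3$.

In this basis $\nabla^2F=\operatorname{diag}(\phi_i'')$ and $\nabla F=(\phi_i')_i$. So $R[\nabla^2F,\nabla F]$ lies in $\mathcal V_0$, with coordinates
$$R_{ijik}=\phi_i''\phi_j'\phi_k',\qquad R_{ijij}=\phi_i''(\phi_j')^2+(\phi_i')^2\phi_j''.$$
Suppose a linear combination of these coordinates vanishes on a patch. The term belonging to $\{i,j,k\}$ has the form
$$c\,\phi_i''\phi_j'\phi_k'+c'\phi_i'\phi_j''\phi_k'+c''\phi_i'\phi_j'\phi_k''.$$
Lemma 6 with three variables gives $c=c'=c''=0$. Only the terms $R_{ijij}$ remain, and Lemma 6 with two variables shows that their coefficients vanish too. Lemma 5, applied to the dual of $\mathcal V_0$, now gives $\mathcal V=\mathcal V_0$ almost surely.

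**Steps 4 and 5 find the points.** By (5), every diagonal $H$ lies in $\mathcal W$. Conversely, let $H\in\mathcal W$ and $i\ne k$. Choose two further indices $j,l$ and take $\nu=a_j+a_l$. Then (5) gives $0=R_{ijkl}=H_{ik}$. Hence $\mathcal W=\operatorname{span}\{a_ia_i^\top\}$.

Let $A$ have columns $a_i$. Then $H=ADA^\top$ and $H'=AD'A^\top$ with $D,D'$ diagonal, so
$$HH'^{-1}=ADD'^{-1}A^{-1}.$$
The eigenvalues are almost surely distinct. The eigenvectors are therefore multiples of the $a_i$, and (2) gives the training points.

**Finite precision.** By Sard's theorem, almost every line meets the hypersurface of good points transversally. Take coordinates $(y,w)$ whose $w$-axis is the line through pair $j$. Near $p_j$ the boundary is then an analytic graph $w=\psi(y)$, and we put $g_j=w-\psi(y)$.

First locate $p_j$ to within $h^3$. For $\|y\|\le2h$ we have $\psi(y)=\psi(0)+O(h)$. So for small $h$, the graph gives the only zero on the parallel segment of half-length $\sqrt h$ centered at the estimated height. Bisection finds $\psi(y)$ to within $h^3$ using $O(\log(1/h))$ labels. Finite differences at $O(d^2)$ values of $y$ give the first two derivatives with error $O(h)$. Over $d^3$ pairs this uses $O(d^5\log(1/h))$ labels.

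If a fixed matrix is known to within $O(h)$, thresholding its singular values at $\sqrt h$ gives the correct rank for small $h$. It also gives the orthogonal projectors onto its kernel and range to within $O(h)$. Represent all subspaces by these projectors. Choose the origin and axes in $E$, and the matrices $H,H'$, by projecting Gaussian samples drawn independently of $h$, and orthonormalize the axes. Almost surely, all the remaining operations are smooth near the exact data, including the computation of eigenvectors for simple eigenvalues. The output error is therefore $O(h)$. ∎

### A.3 Proof of Theorem 3

After a linear change of variables, $M=I$. Put $r_i=\|z-x_i\|$. We freely shrink a patch $S$ so that it avoids all centers under discussion. We work in the fraction field of the complex-valued analytic functions on $S$, with its $d-1$ coordinate derivations. Its field of constants is $\mathbb C$.

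**Ax's theorem** (Ax, 1971, Theorem 3). *Let a field of characteristic zero carry derivations $D_j$ with common constant field $\mathbb C$. Suppose $Y_l\neq0$ and $D_jY_l=Y_lD_j\rho_l$ for all $j,l$, and that $\rho_1,\dots,\rho_k$ are $\mathbb Q$-linearly independent modulo $\mathbb C$. Then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\rho,Y)\ge k+\operatorname{rank}(D_j\rho_l).$$

If the $\rho_l$ are also algebraic over $\mathbb C(z)$, this implies
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(z,e^{\rho_1},\dots,e^{\rho_k})\ge k+d-1\quad\text{on }S.\tag{6}$$
To see this, append coordinates of $z$ to the list $\rho$, each raising the rank by one, until the rank is $d-1$. Apply the theorem, and then discard the exponentials of the appended coordinates.

Call $S$ *algebraic* if a nonzero polynomial vanishes on it. On $S$, the field $\mathbb C(z)$ has transcendence degree $d-1$ in that case and $d$ otherwise.

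**Algebraic patches and part (b).** Let $S$ be algebraic. Modulo constants, the functions $r_i|_S$ generate a free abelian group. By (6), the exponentials of a basis are algebraically independent. Partition $0,r_1,\dots,r_N$ into classes whose members differ by constants on $S$. Distinct classes correspond to distinct Laurent monomials in those exponentials, so the terms of $f$ in each class sum to zero. In particular,
$$\text{for each }i,\text{ either }r_i\text{ or some }r_i-r_j\ (j\ne i)\text{ is constant on }S.\tag{7}$$

A level set of $r_i$ is a sphere. A nonempty level set of $r_i-r_j$ is the bisecting hyperplane, a ray, or a sheet of a hyperboloid of revolution with foci $x_i,x_j$. An open piece of a sphere or of such a hyperboloid determines the quadric, and hence its center or its foci. If $S$ is curved, (7) can therefore hold for at most two indices. Since $N\ge3$, **no curved patch is algebraic**.

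If $S$ lies in a hyperplane and $d\ge3$, only the bisector is possible in (7). The classes are then $\{0\}$ and mirror pairs with $r_i=r_j$ on $S$. Each class sums to zero, which proves (b).

**Part (a).** Let $S$ be curved, and hence not algebraic. We use two facts.

First, the function $1$ and any pairwise nonproportional distance functions $\|z-x\|_{M'}$ are linearly independent over $\mathbb R(z)$. This holds because their squares are nonassociate irreducible real polynomials when $d\ge2$.

Second, a polynomial expression in $z$ and such distance functions that vanishes on $S$ vanishes identically. Otherwise it would satisfy an equation over $\mathbb R[z]$ with nonzero constant term, and that term would vanish on $S$.

Let $\hat f$ vanish on $S$, and let $\hat r_j$ be its distance functions. Append to $r_1,\dots,r_N$ those $\hat r_j$ that are not rational multiples of any $r_i$, obtaining $r_1,\dots,r_k$. Each proportionality class in this list has either one member, or two with an irrational ratio. By the two facts, the list is $\mathbb Q$-linearly independent modulo constants on $S$.

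Put $Y_l=e^{-r_l}$ and $L=\mathbb C(z,r_1,\dots,r_k)$. By (6), the $Y_l$ have transcendence degree at least $k-1$ over $L$. The equation $f=0$ expresses $Y_1$ through $Y_2,\dots,Y_N$. Hence
$$Y_2,\dots,Y_k\text{ are algebraically independent over }L.\tag{8}$$

Write $\hat f=\hat b+\sum_l\beta_lY_l^{\lambda_l}$ with $\lambda_l\in\mathbb Q_{>0}$, where $\beta_l\neq0$ for $l>N$. By (8), the derivations $\partial/\partial Y_l$ for $l\ge2$ exist on $L(Y_2,\dots,Y_k)$, and they extend to its algebraic extensions. Apply them to $\hat f=0$. An index $l>N$ would give $\beta_l=0$, so $k=N$. For $2\le l\le N$ we have $\partial Y_1/\partial Y_l=-\alpha_l/\alpha_1$, which gives
$$\frac{\beta_l\lambda_l}{\alpha_l}Y_l^{\lambda_l-1}=\frac{\beta_1\lambda_1}{\alpha_1}Y_1^{\lambda_1-1}=:u.$$
The element $u$ is algebraic over both $\mathbb C(Y_2)$ and $\mathbb C(Y_3)$, so it is constant by (8). If $u=0$, all $\beta_l$ vanish and $\hat f=0$. Otherwise, since no $Y_l$ is constant, $\lambda_l=1$ and $\beta_l=u\alpha_l$ for all $l$. The two models thus have the same distance functions. Evaluating on $S$ gives $\hat b=ub$, which proves (a).

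We also need a first-order version of (a).

**Lemma 7.** *Let $N\ge3$, and let $\dot f$ be the derivative of $f$ under a variation $(\dot x_i,\dot\alpha_i)$ of its points and coefficients. If $\dot f=0$ on a curved patch, then every $\dot x_i$ is zero and $\dot\alpha$ is a multiple of $\alpha$.*

*Proof.* We have $\dot f=\sum_i\alpha_iG_iY_i$, where
$$G_i=\dot\alpha_i/\alpha_i+\langle z-x_i,\dot x_i\rangle/r_i\in L.$$
The equation $\dot f-G_1f=0$ is a linear relation among $1,Y_2,\dots,Y_N$ over $L$. By (8) with $k=N$, we get $G_i=G_1$ on $S$, and hence identically. The independence of $1,r_1,r_i$ over $\mathbb R(z)$ gives the claim. ∎

Taking all $\dot x_i$ equal to one nonzero vector shows that $\nabla f$ does not vanish identically on a curved patch. So $f$ changes sign across some smaller patch.

**Part (c).** Suppose $f$ has a curved patch. A model with the same labels almost everywhere vanishes wherever $f$ changes sign, so (a) gives the first alternative.

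Otherwise every patch lies in a hyperplane, and there is at least one patch. By (b), the corresponding reflections permute the training points, and their normals are differences of training points. The group $W$ that they generate therefore acts faithfully on the training set, so it is finite. It satisfies $f(wz)=\det(w)f(z)$. Inside a chamber, $Z$ has codimension at least two and cannot separate the chamber. So $f$ has one sign there off a null set, and the signs alternate across the mirrors.

Fix any point $x$ in an open chamber $Q$, and put
$$f_x(z)=\sum_{w\in W}\det(w)\,e^{-\|z-wx\|}.$$
Let $P_\tau$ be the heat kernel of $\mathbb R^d$. By the reflection principle (see Grabiner, 1999), $\sum_w\det(w)P_\tau(z-wx)$ is the Dirichlet heat kernel of $Q$, so it is positive for $z\in Q$. The identity
$$e^{-r}=\frac1{2\sqrt\pi}\int_0^\infty s^{-3/2}e^{-1/(4s)}e^{-sr^2}\,ds$$
writes $f_x$ as a positive mixture of these sums. Hence $f_x>0$ on $Q$, and one of $\pm f_x$ has the same labels as $f$ almost everywhere. This proves the second alternative, and shows that it excludes the first. ∎

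### A.4 Proof of Theorem 4

By Theorem 3(b), every patch of $f$ is curved.

**Part (a).** We count dimensions, as do Barzilai et al. (2025) and Amir et al. (2023). All sets below are definable in the real exponential field, which is o-minimal (Wilkie, 1996). In such a structure, projections do not increase dimension, and a family with a $p$-dimensional base and fibers of dimension at most $q$ has dimension at most $p+q$ (van den Dries, 1998, Chapter 4).

Normalize $\|\hat\alpha\|=1$. The parameters of candidates that are not multiples of $f$ form a set of dimension at most $n(d+1)-1$. By Theorem 3(a), none of these candidates vanishes on a patch, so each vanishes on a subset of $Z$ of dimension at most $d-2$. The tuples in $Z^m$ on which some such candidate vanishes therefore form a set of dimension at most
$$n(d+1)-1+m(d-2)<m(d-1).$$
This set has probability zero.

For the lower bound, fix $\alpha_1$, which leaves $p=N(d+1)-1$ parameters. By Lemmas 5 and 7, evaluation at $p$ random boundary points almost surely has an invertible Jacobian at the true parameters. The first $p-1$ points therefore leave a smooth curve of solutions through the truth. The same lemmas show that, with the $x_i$ held fixed, the first $N-1$ points already determine $\alpha_2,\dots,\alpha_N$. So the training points move along this curve.

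**Localization.** For parts (b) and (c), write $f_X$ for the model trained on a labeled dataset $X$, and let $X^*$ be the truth.

We claim that $f_Xf<0$ somewhere in $U$ for every $X\in\mathcal K$ other than $X^*$. Otherwise $f_X$ vanishes on a patch across which $f$ changes sign. By Theorem 3(a), it then has the same points as $f$ and equals $cf$ with $c>0$. Its label vector is then $cy$, which forces $c=1$ and $X=X^*$.

By continuity and compactness, for every open neighborhood $V$ of $X^*$,
$$\text{there are finitely many balls in }U\text{ such that each }X\in\mathcal K\setminus V\text{ mislabels all of one of them.}\tag{9}$$
Near $X^*$ the labels are fixed, and we regard $X$ as a vector in $\mathbb R^{Nd}$. Away from the training points, $f_X(z)$ is smooth in $(X,z)$. By Lemma 7, its derivative at $X^*$ in a nonzero direction vanishes on no patch.

**Part (b).** By the last statement, we can choose $Nd$ points of $Z\cap U$ at which $\nabla f\ne0$ and the gradients $\nabla_Xf_X$ are linearly independent. Fix a dense sequence in $U$. Near each chosen point, take a short transversal segment with endpoints in this sequence. For $X$ near $X^*$, the function $f_X$ has exactly one zero on each segment. Let $\tau(X)\in[0,1]^{Nd}$ list the positions of these zeros. By the inverse function theorem, $\tau$ is bi-Lipschitz on a neighborhood $V$ of $X^*$.

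The attack queries the dense sequence in order. It stops at the first time $T$ at which there are $Nd$ segments, each joining oppositely labeled queries, with two properties:

- Every dataset in $\mathcal K$ consistent with the answers has exactly one zero on each segment.
- Any two consistent datasets satisfy $\operatorname{dist}(X,X')\le T\|\tau(X)-\tau(X')\|_\infty$.

By (9), all consistent datasets eventually lie in $V$. Hence $T$ is finite, and it does not depend on $\varepsilon$. The attack then bisects each segment $\lceil\log_2(T/\varepsilon)\rceil$ times and returns any consistent dataset. The error is at most $\varepsilon$.

Conversely, fix the randomness of an attack that uses $q$ labels. It has at most $2^q$ possible outputs, and each is accurate only for training sets in a region of volume at most $N!\,(2\varepsilon)^{Nd}$. Under a bounded density, success probability $1/2$ requires $2^q\varepsilon^{Nd}\ge c$ for a constant $c>0$.

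**Part (c).** For each unit direction in $\mathbb R^{Nd}$, the derivative of $f_X$ in that direction is nonzero at some point of $Z\cap U$ where $\nabla f\ne0$. By compactness of the unit sphere, there are finitely many balls $B_l\subset U$ centered at such points, signs $\eta_l$, a constant $c_1>0$ and a neighborhood $V$ of $X^*$ with the following property. Every $X\in V$ satisfies
$$\eta_l(f_X-f)\ge c_1\|X-X^*\|\quad\text{on }B_l$$
for some $l$.

If $\|X-X^*\|>\varepsilon$, then $X$ mislabels the entire strip
$$\{z\in B_l:-c_1\varepsilon<\eta_lf(z)<0\}.$$
Since $\nabla f\ne0$ at the center of $B_l$, this strip has probability at least $c\varepsilon$ under $\mathcal D$. After decreasing $c$, so does each ball in (9). With probability at least $1-Ce^{-cm\varepsilon}$, the sample meets all of these finitely many sets. In that event, every consistent dataset is within $\varepsilon$ of $X^*$. ∎
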